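# The p-Power Exponential Family Is Within a Sharp Factor e of the Optimal Rényi Privacy Loss at Given Variance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $p$-power exponential mechanism (pEM) of Li, Ren, Zhao and Yang adds noise with density proportional to $\exp(-\|x\|^p/\beta)$, and it can be more private than Gaussian noise of the same variance. We determine how much any other noise can gain over this family. Let $\Delta$ be the $\ell_2$ sensitivity, $A$ the mean squared error, and $u=\Delta/\sqrt A$.

Without subsampling, pEM with $p=1/\max\{1,\ln u\}$ has at most $e$ times the least possible Rényi privacy loss. This holds in every dimension $d$, at every noise level and at every order from Kullback–Leibler to pure privacy, and hence also for the moments accountant (MA). The constant cannot be lowered by tuning $p$: for pure privacy the best ratio tends to $\gamma_d=(1+2/d)^{d/2}$ as $u\to\infty$.

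With Poisson subsampling, the ratio of MA privacy losses is unbounded and $\gamma_d$ becomes an exponent. For $\Delta=1$, any MA guarantee that some additive noise attains with error $A$ is attained by a pEM with error $e^2\max\{A,A^{1/\gamma_d}\}$. The exponent is best possible in every dimension.

## INDEX TERMS

Rényi Differential Privacy, Optimal Noise, Lower Bounds, Moments Accountant, Entropy Power Inequality.

## I. INTRODUCTION

Private stochastic gradient descent adds noise to a sum of clipped gradients and tracks the accumulated privacy loss, often with MA [2]. The noise is usually Gaussian. Li, Ren, Zhao and Yang [1] placed the Gaussian in the family $\exp(-\|x\|^p/\beta)$, $p>0$, and selected $p$ by a numerical search. They reported gains when the noise is small relative to the signal and the dimension is moderate.

They also posed the problem of minimizing the MA privacy loss over all densities with a given mean squared error [1, Problem 1]. They derived necessary conditions for a minimizer, but no lower bound on the minimum.

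### A. MOTIVATION

*Once $p$ has been chosen well, how much can still be gained by leaving the family?*

The answer is not evident. A pEM density is radially decreasing and has one shape parameter, whereas the known optimal noises are staircases [6], [7] or have many spikes [8], and they change with the Rényi order [10]. We follow the criteria of [1]: utility is mean squared error, and privacy is measured by moments of the privacy loss. We make no claim about exact $(\varepsilon,\delta)$ curves.

### B. BASIC IDEA

The constant $e$ can be anticipated as follows. For $p\le1$ and large $d$, the pure privacy loss of pEM is about $d\,u^p/p$. For large $u$ this is smallest at $p=1/\ln u$, where it equals $e\,d\ln u$. A volume count suggests that every noise must lose about $d\ln u$, and a staircase loses about that much. We show that no other dimension, noise level or order produces a larger gap.

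### C. CHALLENGES AND CONTRIBUTIONS

There are two difficulties. First, a sharp constant requires lower bounds that lose little in any dimension and at any order, even for oscillating densities. Second, subsampling mixes many orders at a single shift, so the lower bounds for different orders must use a common distribution of shifts. Our contributions are as follows.

1) We give closed-form, nonasymptotic lower bounds on the Rényi privacy loss of every noise with a given mean squared error (Theorem 3).

2) Without subsampling, we prove that one explicit pEM is within a factor $e$ of optimal at all orders simultaneously (Theorem 4). Its exponent does not depend on the order, the number of iterations or $\delta$.

3) We compute the limiting ratio between the best pEM and the best noise as $u\to\infty$, for every dimension and every order above 1. It shows that $e$ is best possible (Theorem 5).

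4) With Poisson subsampling and MA, we bound the error of pEM by a power of the optimal error, and we show that the power is sharp in each dimension (Theorems 6 and 7).

Section II reviews earlier work and Section III fixes notation. Section IV treats pEM, and Section V compares it with arbitrary noise. Section VI tabulates the constants and Section VII concludes. Proofs are in the Appendix.

## II. RELATED WORK

### A. PRIVACY LOSS ACCOUNTANT

MA [2] is closely tied to Rényi differential privacy (DP) [3]. The binomial expansion of subsampled moments is used in [4], [5]. For symmetric noise, one of the two subsampled moments dominates the other; see [4] and [1, Theorem 3]. We reprove this fact briefly for completeness.

### B. PARAMETRIC NOISE FAMILIES

For $p=1$, pEM is the Euclidean $K$-norm mechanism of Hardt and Talwar [11], studied under approximate DP in [12]. Wei, Bienstock and Polychroniadou [13] search numerically in a spherical family that contains pEM. Zhang, Ould Haye and Zhao [14] optimize the shape $p\ge1$ of coordinatewise generalized Gaussian noise. Scalar noise with $p\le1$ is used in [15] to make privacy loss grow slowly with the influence of a record. A search inside a family does not bound the distance to the best noise outside it.

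### C. OPTIMAL MECHANISMS AND LOWER BOUNDS

For pure DP, staircase noise is optimal. This was proved by Geng and Viswanath [6] in dimension one and by Kulesza, Suresh and Wang [7] in general. The competitor in our sharpness proofs is their construction.

For Kullback–Leibler (KL) divergence, Alghamdi et al. [8], [9] reduce to additive noise and approximate the optimum by convex programs. Gilani et al. [10] optimize scalar noise numerically at a given Rényi order.

As $d\to\infty$, Gaussian noise is asymptotically optimal for one $(\varepsilon,\delta)$-DP release with fixed $\varepsilon$ and small fixed $\delta$ [13]; see also [16]. That result gives no bound in a fixed dimension. Earlier nonasymptotic lower bounds use volume [11] or the Hammersley–Chapman–Robbins inequality [17].

To our knowledge, no explicit noise was previously shown to be within a sharp universal factor of the optimal Rényi loss for all dimensions, orders and noise levels. Our main imported tool is the entropy power inequality for dependent vectors of Aras and Courtade [18].

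## III. PRELIMINARIES

### A. RÉNYI PRIVACY OF ADDITIVE NOISE

Norms are Euclidean. After rescaling, the mean squared error is at most 1 and the sensitivity is $u=\Delta/\sqrt A$. In the notation of [1], $A=d\sigma^2$. Let $\mathcal H$ be the set of densities $h$ on $\mathbb R^d$ such that $\mathbb E\|X\|^2\le1$ for $X\sim h$. For $0<\lambda<\infty$, put

$$M_\lambda(h,v)=\int h(x-v)^{\lambda+1}h(x)^{-\lambda}\,dx=\mathbb E\Big[\frac{h(X)}{h(X+v)}\Big]^\lambda,\qquad R_\lambda(h,u)=\sup_{\|v\|\le u}\frac{\ln M_\lambda(h,v)}{\lambda}.$$

Thus $R_\lambda$ is the Rényi DP parameter of order $\lambda+1$. Let $D(h,v)=\mathrm{KL}(X+v\,\|\,X)$, let $R_0(h,u)$ be its supremum over $\|v\|\le u$, and let $R_\infty=\sup_\lambda R_\lambda$ be the pure DP parameter. The quantity $R_\lambda$ is nondecreasing in $\lambda$. The optimum is

$$R_\lambda^*(u)=\inf_{h\in\mathcal H}R_\lambda(h,u).$$

We only consider noises with $R_0<\infty$, since all privacy losses below are infinite otherwise. The law of such a noise is quasi-invariant under translations, so it has an almost everywhere positive density.

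### B. MA WITH PRIVACY AMPLIFICATION

For a sampling ratio $q\in(0,1]$, write $h_{q,v}=(1-q)h+q\,h(\cdot-v)$ and $I(f,g)=\int f^{\lambda+1}g^{-\lambda}$. After $T$ iterations, MA reports

$$\varepsilon(h,u)=\inf_{\lambda\in\mathbb Z^+}\frac{T\alpha(\lambda)+\ln(1/\delta)}{\lambda},\qquad \alpha(\lambda)=\sup_{\|v\|\le u}\ln\max\{I(h_{q,v},h),\,I(h,h_{q,v})\},$$

where $\delta\in(0,1)$. Problem 1 of [1] asks for $\varepsilon^*(u)=\inf_{h\in\mathcal H}\varepsilon(h,u)$. Requiring the second moment to equal 1 changes nothing, because adding independent noise cannot increase the loss.

For $q=1$ we have $\alpha(\lambda)=\lambda R_\lambda$. In general, with $M_{-1}=M_0=1$,

$$I(h_{q,v},h)=\sum_{k=0}^{\lambda+1}\binom{\lambda+1}{k}q^k(1-q)^{\lambda+1-k}M_{k-1}(h,v).\tag{1}$$

If $R_\infty(h,u)\le r$, then both $h_{q,v}/h$ and its reciprocal are at most $1-q+qe^r$. Letting $\lambda\to\infty$ gives

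$$\varepsilon(h,u)\le T\ln(1-q+qe^r).\tag{2}$$

### C. INFORMATION INEQUALITIES

We write $H$ for differential entropy, $\mathrm{MI}$ for mutual information, and $N(X)=e^{2H(X)/d}$. For $h\in\mathcal H$, the Gaussian maximum entropy bound gives $N(X)\le2\pi e/d$. We also use the Donsker–Varadhan inequality

$$\ln\mathbb E_Qe^f\ge\mathbb E_Pf-\mathrm{KL}(P\|Q).\tag{3}$$

**Fact 1** ([18, Corollary 3]). *Let $X,V$ be random vectors in $\mathbb R^d$ with finite entropies and second moments, and let $t\in[0,1)$. There is a coupling with $\mathrm{MI}(X;V)\le-\frac d2\ln(1-t^2)$ and*

$$N(X+V)\ge N(X)+N(V)+2t\sqrt{N(X)N(V)}.$$

## IV. THE $p$-POWER EXPONENTIAL FAMILY

### A. DEFINITION AND MECHANISM SELECTION

Let $h_p\propto\exp(-\|x\|^p/\beta_p)$ have second moment 1. By [1, Eq. (11)],

$$\frac1{\beta_p}=\Big[\frac{\Gamma((d+2)/p)}{\Gamma(d/p)}\Big]^{p/2}.$$

Put $b_p(u)=u^p/\beta_p$, so that $b_1(u)=u\sqrt{d(d+1)}$. For $p\le1$, subadditivity of $\|\cdot\|^p$ gives $R_\infty(h_p,u)\le b_p(u)$ [1, Theorem 2]. We select

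$$p(u)=\frac1{\max\{1,\ln u\}}.$$

Two constants will recur:

$$\gamma_d=\Big(1+\frac2d\Big)^{d/2},\qquad m_d=\frac{(d+2)\gamma_d}{e}=\exp\Big(\frac12\int_d^{d+2}\ln x\,dx\Big)\in[d,d+1].$$

The sequence $\gamma_d$ increases from $\sqrt3$ to $e$.

### B. PRIVACY GUARANTEE

Let $B(y)=y/\sqrt{1+y^2}$ if $d\ge2$, and $B(y)=\tanh y$ if $d=1$. In both cases $B(y)\le\tanh y$ for $y\ge0$. Define

$$U_\lambda(b)=\frac1\lambda\int_0^\lambda b\,B\Big(\frac{(s+\frac12)b}{d}\Big)ds,$$

with $U_0$ given by continuity. Then $U_\lambda$ is increasing in $b$, $U_\lambda(b)\le b$, and $U_\lambda(b/e)\le U_\lambda(b)/e$.

**Theorem 1.**

1) *For $u>0$ and $0\le\lambda<\infty$, we have $R_\lambda(h_1,u)\le U_\lambda(b_1(u))$.*

2) *For $u\ge e$,*

$$R_\infty(h_{p(u)},u)\le e\,m_d\,(1+2/d)^{-1/(4\ln u)}\ln u\le\gamma_d(d+2)\ln u.$$

*Proof.* See Appendix B1.

### C. LIMITS OF THE FAMILY

Put $\vartheta_\lambda=\ln(1+\lambda)/\lambda$, with $\vartheta_\infty=0$, and define

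$$C_{d,\lambda}=\min_{y>0}\frac{m_de^y-d\,\vartheta_\lambda}{(d+2)\,y}.$$

Since $d\le m_de^y$, we have $(1-\vartheta_\lambda)\gamma_d\le C_{d,\lambda}\le\gamma_d=C_{d,\infty}$.

**Theorem 2.** *Let $0<\lambda\le\infty$ and $\tilde u=u\sqrt{d/(d+2)}>1$. For every $p>0$,*

$$R_\lambda(h_p,u)\ge C_{d,\lambda}(d+2)\ln\tilde u-\frac{\ln2}{\lambda}.$$

*For fixed $d$ and $\lambda$, $\ \inf_{p>0}R_\lambda(h_p,u)\sim C_{d,\lambda}(d+2)\ln u$ as $u\to\infty$.*

*Proof.* See Appendix B2.

## V. ANALYSIS OF THE OPTIMAL MECHANISM

### A. LOWER BOUNDS FOR EVERY NOISE

We replace the worst shift by a random shift $V$ with $\|V\|\le u$. Put

$$\bar R_\lambda=\frac1\lambda\ln\mathbb E\,M_\lambda(h,V),\qquad\bar R_0=\mathbb E\,D(h,V).$$

By Jensen's inequality, $\bar R_0\le\bar R_\lambda\le R_\lambda(h,u)$. Let $g(L)=L\tanh(L/2)$ and

$$K_d(u)=\begin{cases}g\big(2\operatorname{arsinh}(u/2)\big),&d=1,\\[2pt] \frac{d-2}2\ln(1+u^2)+\frac12\ln(1+2u^2)+2\max\{0,\ln u\},&d\ge2.\end{cases}$$

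Define $\kappa_d>0$ by $\kappa_d^2=\frac d{2e}\Gamma(d/2+1)^{-2/d}$. Stirling's inequality gives

$$-d\ln\kappa_d\le\tfrac12\ln(\pi d)+\tfrac1{6d}.\tag{4}$$

**Theorem 3.** *Let $h\in\mathcal H$ and $u>0$.*

1) *If $V$ is uniform on the sphere of radius $u$, then $\bar R_0\ge K_d(u)$. Moreover, if $L\ge0$ and $g(L)\le K_d(u)$, then for $0<\lambda<\infty$,*

$$\lambda\bar R_\lambda\ge\int_0^\lambda L\tanh\big((s+\tfrac12)L\big)\,ds.$$

2) *If $V$ is uniform on the ball of radius $u$, then $\bar R_0\ge(d+2)\ln(u/e)$. Moreover, if $0<w\le\kappa_du$, then $\bar R_0\ge\frac d2\ln(1+w^2)$, and for $0<\lambda<\infty$ and $0\le t<1$,*

$$\lambda\bar R_\lambda\ge\frac d2\Big[\lambda\ln(1+2tw+w^2)+\ln(1-t^2)\Big].\tag{5}$$

*Proof.* See Appendix B3.

### B. OPTIMALITY OF pEM UP TO A FACTOR $e$

**Theorem 4.** *For every $d\ge1$, $u>0$ and $\lambda\in[0,\infty]$,*

$$R_\lambda(h_{p(u)},u)\le e\,R_\lambda^*(u).$$

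*Consequently, for $q=1$ and all $T$ and $\delta$, $\ \varepsilon(h_{p(u)},u)\le e\,\varepsilon^*(u)$.*

*Proof.* See Appendix B4.

The competing noise may be redesigned for each order, while the pEM stays fixed. The next theorem shows that allowing $p$ to vary as well does not improve the constant.

**Theorem 5.** *For every $d\ge1$ and $0<\lambda\le\infty$,*

$$\lim_{u\to\infty}\frac{\inf_{p>0}R_\lambda(h_p,u)}{R_\lambda^*(u)}=C_{d,\lambda}.$$

*If $q=1$, $d$ and $T$ are fixed, $u\to\infty$ and $\ln(1/\delta)/\ln u\to\infty$, then $\inf_p\varepsilon(h_p,u)/\varepsilon^*(u)\to\gamma_d$. Hence neither statement of Theorem 4 holds with a universal constant below $e$, however $p$ is selected.*

*Proof.* See Appendix B5.

**Remark 1.** For $0<\lambda<\infty$, the benchmark $R_\lambda^*$ also covers nonadditive mechanisms on $\mathbb R^d$; the KL analogue is in [8], [9]. Suppose that $\mathbb E\|\mathcal M(z)-z\|^2\le1$ for all $z\in\mathbb R^d$, and that inputs at distance at most $u$ give Rényi divergence of order $\lambda+1$ at most $r$. Let $W$ have density proportional to $e^{-\|w\|/n}$. For $\|v\|\le u$, the divergence of $(W-v,\mathcal M(W))$ from $(W,\mathcal M(W))$ is at most $r+u/n$. By data processing, the noise $\mathcal M(W)-W$ has $R_\lambda\le r+u/n$. Letting $n\to\infty$ gives $r\ge R_\lambda^*(u)$.

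### C. THE EFFECT OF SUBSAMPLING

With subsampling, we compare errors at a given privacy loss.

**Theorem 6.** *Let $u>0$ and $u'=e^{-1}\min\{u,u^{1/\gamma_d}\}$. For every $h\in\mathcal H$ and all $q$, $T$ and $\delta$,*

$$\varepsilon(h_{p(u')},u')\le\varepsilon(h,u).$$

*Equivalently, for $\Delta=1$, an MA guarantee attained by any additive noise with mean squared error $A$ is attained by a pEM with mean squared error $e^2\max\{A,A^{1/\gamma_d}\}$.*

*Proof.* See Appendix B6.

**Theorem 7.** *Fix $d$, $T$, $\varepsilon_0>0$ and $\Delta=1$. Let $A^*$ and $A^{\mathrm{pEM}}$ be the infimal mean squared errors with MA loss at most $\varepsilon_0$, over all additive noises and over all pEMs respectively. As $q\to0$ and $\delta\to0$,*

$$A^*=q^{\frac2{d+2}+o(1)},\qquad A^{\mathrm{pEM}}=q^{\frac2{(d+2)\gamma_d}+o(1)}.$$

*In particular, the exponent $1/\gamma_d$ in Theorem 6 cannot be increased for any $d$, whatever constant replaces $e^2$.*

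*Proof.* See Appendix B7.

**Remark 2.** The exponents do not depend on $\varepsilon_0$, and $\gamma_d>1$. Hence, for every $n$ and all sufficiently small $q$ and $\delta$, there is an error level at which some noise has MA loss at most 1 while every pEM has MA loss above $n$. Approximate optimality in privacy loss therefore does not survive subsampling.

## VI. PERFORMANCE COMPARISON

Table 1 evaluates the formulas of Theorems 5 and 7. Its entries are limits, not experimental measurements.

**TABLE 1.** Limiting gaps between the best pEM and the best noise.

| $d$ | 1 | 2 | 5 | 20 | $\to\infty$ |
|---|---|---|---|---|---|
| Loss ratio at order 2, $C_{d,1}$ | 1.48 | 1.61 | 1.75 | 1.84 | 1.88 |
| Loss ratio for pure DP, $\gamma_d$ | 1.73 | 2.00 | 2.32 | 2.59 | 2.72 |
| Exponent of $q$ in $A^*$ | 0.667 | 0.500 | 0.286 | 0.091 | $\sim2/d$ |
| Exponent of $q$ in $A^{\mathrm{pEM}}$ | 0.385 | 0.250 | 0.123 | 0.035 | $\sim2/(ed)$ |

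These limits arise when the noise is much smaller than the sensitivity. Without subsampling, the privacy loss is then large. Theorem 7 shows that the same gap appears at a fixed privacy target when $q$ and $\delta$ are small.

The experiments of [1] search $p\in[1,2]$. Exponents below 1 are essential for Theorem 4. For $p\ge1$, $\tilde u\ge e$ and $0<\lambda<\infty$, Eq. (8) below gives $R_\lambda(h_p,u)\ge(1-\vartheta_\lambda)d\tilde u-(\ln2)/\lambda$. This is linear in $u$, whereas the optimum is logarithmic.

## VII. CONCLUSION

At a given mean squared error and without subsampling, no noise improves the Rényi privacy loss of the $p$-power family by more than a factor $e$, and staircase noise approaches that factor. Under Poisson subsampling and MA, the worst-case gap is polynomial in the error, with exponent exactly $(1+2/d)^{-d/2}$.

Two questions remain open. In a fixed dimension, the worst ratio for the best-tuned pEM lies between $\gamma_d$ and $e$, and we do not know its exact value. We also do not know the corresponding gap under exact $(\varepsilon,\delta)$ accounting.

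## APPENDIX. SUPPORTING LEMMAS AND PROOFS

### A. FIVE LEMMAS

**Lemma 1.** *For $L,x\ge0$,*

$$g(L)\le\frac{L^2/2}{\sqrt{1+L^2/6}},\qquad\ln(1+x)\ge\frac{x}{\sqrt{1+x+x^2/12}}.$$

*Proof.* Differentiating $\coth r-1/r=\sum_{k\ge1}2r/(r^2+k^2\pi^2)$ gives

$$\frac1{r^2}-\frac1{\sinh^2r}\le\sum_{k\ge1}\frac2{k^2\pi^2}=\frac13.$$

For the first claim take $r=L/2$ and use $\coth^2r=1+1/\sinh^2r$. For the second take $r=\frac12\ln(1+x)$, so that $\sinh^2r=x^2/(4+4x)$. ∎

For $d\ge2$, let $\theta$ be uniform on the unit sphere, $\Lambda(z)=\ln\mathbb Ee^{z\theta_1}$, and $a=\Lambda'$. Then $a$ is the modified Bessel ratio $I_{d/2}/I_{d/2-1}$, an increasing bijection from $[0,\infty)$ to $[0,1)$. We use two standard identities [19]:

$$a'=1-a^2-\frac{(d-1)a}{z},\qquad e^{\Lambda(z)}=\prod_{k\ge1}\Big(1+\frac{z^2}{j_k^2}\Big),$$

where the $j_k$ are the positive zeros of $J_{d/2-1}$. The product shows that $s\mapsto\Lambda(\sqrt s)$ is increasing and concave. The next bounds are of the type studied by Amos [20].

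**Lemma 2.** *For $d\ge2$ and $0\le r<1$, $a^{-1}(r)$ is at least each of*

$$Z_1(r)=\frac{(d-1)r}{1-r^2}+\frac r{1+r^2},\qquad Z_2(r)=\frac{dr}{\sqrt{1-r^2}}.$$

*The second bound is equivalent to $a(z)\le B(z/d)$.*

*Proof.* Both functions are increasing and vanish at 0. We claim that both satisfy

$$Z'(r)\Big[1-r^2-\frac{(d-1)r}{Z(r)}\Big]\le1\qquad(0<r<1).\tag{6}$$

For $Z_1$, the left side equals

$$\frac1{Z_1(r)}\Big[\frac{(d-1)r}{1-r^2}+\frac r{1+r^2}\Big(\frac{1-r^2}{1+r^2}\Big)^2\Big]\le1.$$

For $Z_2$, put $c=\sqrt{1-r^2}$. The left side is $(dc-d+1)/c^2$, which is at most 1 because $(1-c)(d-1-c)\ge0$.

Now let $F(z)=Z(a(z))-z$, so $F(0)=0$. Wherever $F>0$, the differential equation gives $a'\le1-a^2-(d-1)a/Z(a)$, and (6) gives $F'\le0$. Hence $F\le0$ everywhere. ∎

The next lemma uses a decomposition into binary symmetric pairs, a familiar device in coding theory [21].

**Lemma 3.** *Suppose that $V$ and $-V$ have the same law, $L\ge0$, and $\bar R_0\ge g(L)$. Then for $0<\lambda<\infty$,*

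$$\mathbb EM_\lambda(h,V)\ge f(L):=\frac{\cosh((\lambda+\frac12)L)}{\cosh(L/2)}.$$

*Proof.* Given $V$, let $P=h(\cdot-V)$ and $Q=h$. Draw a point from $(P+Q)/2$ and let $Z$ be the value of $|\ln(P/Q)|$ there. Replacing $V$ by $-V$ exchanges $P$ and $Q$ up to a translation. Averaging the two directions gives

$$\mathbb EM_\lambda(h,V)=\mathbb Ef(Z),\qquad\bar R_0=\mathbb Eg(Z).$$

By Jensen's inequality it suffices to show that $f\circ g^{-1}$ is increasing and convex. We have

$$\frac{f'(z)}{g'(z)}=\frac{\lambda\sinh((\lambda+1)z)+(\lambda+1)\sinh(\lambda z)}{\sinh z+z}>0.$$

The ratio of the coefficients of $z^{2n+1}$ in the numerator and denominator is $\lambda(\lambda+1)c_n$, where $c_0=1$ and $c_n=(\lambda+1)^{2n}+\lambda^{2n}$ for $n\ge1$. Clearly $c_1\ge c_0$. For $n\ge1$, $\ c_{n+1}-c_n\ge2\lambda-\lambda^{2n}(1-\lambda^2)\ge0$.

A quotient of power series with positive coefficients is nondecreasing on $(0,\infty)$ when the coefficient ratios are nondecreasing [22]. Applying this in the variable $z^2$ shows that $f'/g'$ is nondecreasing. ∎

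**Lemma 4** (see [4] and [1, Theorem 3]). *If $h$ is even and positive, then $I(h,h_{q,v})\le I(h_{q,v},h)$.*

*Proof.* Put $\mu=\lambda+\frac12$. The integrand of $I(h_{q,v},h)$ minus that of $I(h,h_{q,v})$ is

$$2\sqrt{h\,h_{q,v}}\,\sinh\big(\mu\ln(h_{q,v}/h)\big).$$

Pair $x$ with $v-x$, which exchanges $h(x)$ and $h(x-v)$. If these values are equal, the pair contributes zero. Otherwise assume $r=h(x-v)/h(x)>1$. The pair contributes $c_1\sinh(\mu y_1)-c_2\sinh(\mu y_2)$, where $c_1,c_2>0$ do not depend on $\mu$ and

$$y_1=\ln(1-q+qr)\ \ge\ y_2=-\ln(1-q+q/r)>0.$$

At $\mu=\frac12$ the contribution is zero, because $h$ and $h_{q,v}$ give the pair equal mass. Since $\sinh(\mu y_1)/\sinh(\mu y_2)$ is nondecreasing in $\mu$, the contribution is nonnegative for $\mu\ge\frac12$. ∎

**Lemma 5** (staircase noise [6], [7]). *For $u\ge1$, some $h\in\mathcal H$ has $R_\infty(h,u)\le(d+2)\ln(8u)$.*

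*Proof.* Let $k(x)=\max\{0,\lceil(\|x\|-\frac12)/u\rceil\}$ and $h(x)\propto(8u)^{-(d+2)k(x)}$. A shift of length at most $u$ changes $k$ by at most 1, which gives the privacy bound.

Level 0 is the ball of radius $\frac12$ and contributes at most $\frac14$ to the second moment. Level $k\ge1$ lies in the ball of radius $2ku$. Since $4ku\le(4u)^k$, it contributes at most

$$2^d(2ku)^{d+2}(8u)^{-(d+2)k}\le\tfrac14\,2^{-(d+2)k}.$$

The total is less than 1. ∎

### B. PROOFS OF THEOREMS

#### 1) Proof of Theorem 1

*Part 1.* Fix $v\ne0$ and put $b=\|v\|/\beta_1$. Introduce the coordinates

$$\xi=\frac{\|x+v\|+\|x\|}{\|v\|}\ge1,\qquad\eta=\frac{\|x+v\|-\|x\|}{\|v\|}\in[-1,1].$$

The integrand $h_1(x)^{s+1}h_1(x+v)^{-s}$ equals $e^{-b\xi/2}e^{z\eta}$ times a constant independent of $s$, where $z=(s+\frac12)b$. Thus $M_s=\int e^{z\eta}\,\mu(d\eta)$ for an even measure $\mu$ on $[-1,1]$, and

$$\frac{\partial}{\partial s}\ln M_s=b\,\frac{\int\eta\tanh(z\eta)\cosh(z\eta)\,\mu(d\eta)}{\int\cosh(z\eta)\,\mu(d\eta)}.$$

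This is at most $b\tanh z$, which is the required bound for $d=1$.

For $d\ge2$, the volume element is proportional to $(\xi^2-\eta^2)[(\xi^2-1)(1-\eta^2)]^{(d-3)/2}\,d\xi\,d\eta$. Hence

$$\mu(d\eta)=(c_1-c_2\eta^2)(1-\eta^2)^{(d-3)/2}\,d\eta,\qquad c_1\ge c_2>0.$$

The factor $c_1-c_2\eta^2$ decreases in $|\eta|$, while $\eta\tanh(z\eta)$ increases in $|\eta|$. By Chebyshev's association inequality, removing that factor can only increase the quotient. The remaining measure is proportional to the law of $\theta_1$. Therefore $\partial_s\ln M_s\le b\,a(z)\le b\,B(z/d)$, by Lemma 2.

Integrate from $M_0=1$ and use $b\le b_1(u)$. The case $\lambda=0$ follows from $R_0\le R_\lambda$ as $\lambda\downarrow0$.

*Part 2.* With $\psi=\Gamma'/\Gamma$, we have $\ln(1/\beta_p)=\frac12\int_d^{d+2}\psi(x/p)\,dx$. The standard bounds $\ln y-1/y\le\psi(y)\le\ln y-1/(2y)$ give, for all $p>0$,

$$\frac{m_d}{p}\Big(1+\frac2d\Big)^{-p/2}\le\frac1{\beta_p}\le\frac{m_d}{p}\Big(1+\frac2d\Big)^{-p/4}.\tag{7}$$

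For $p=1/\ln u\le1$ we have $R_\infty(h_p,u)\le b_p(u)=e/\beta_p$, and the claim follows. ∎

#### 2) Proof of Theorem 2

Let $\lambda<\infty$. For $X\sim h_p$ and $c>-1$, scaling gives $\mathbb E\exp(-c\|X\|^p/\beta_p)=(1+c)^{-d/p}$.

Take $\|v\|=u$. On the half-space $\langle x,v\rangle\ge0$ we have $\|x+v\|\ge u$. Hence $M_\lambda(h_p,v)\ge\frac12(1+\lambda)^{-d/p}e^{\lambda b_p(u)}$. By (7),

$$R_\lambda(h_p,u)\ge\frac{m_d\tilde u^{\,p}-d\,\vartheta_\lambda}{p}-\frac{\ln2}{\lambda}.\tag{8}$$

Substituting $y=p\ln\tilde u$ proves the lower bound.

For the matching upper bound, let $y$ attain the minimum in $C_{d,\lambda}$ and take $p=y/\ln u$. For $\|v\|\le u$ we have $\|x+v\|^p\le2^p\max\{u^p,\|x\|^p\}$. So, for large $u$,

$$M_\lambda(h_p,v)\le(1+\lambda)^{-d/p}e^{\lambda2^pb_p(u)}+(1+\lambda-\lambda2^p)^{-d/p}.$$

As $u\to\infty$ we have $p\to0$, and the last term tends to $2^{\lambda d}$. By (7), $b_p(u)\le m_de^y/p$. Therefore

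$$\limsup_{u\to\infty}\frac{R_\lambda(h_p,u)}{\ln u}\le\frac{m_de^y-d\,\vartheta_\lambda}{y}=(d+2)C_{d,\lambda}.$$

For $\lambda=\infty$, let $\lambda\to\infty$ in the lower bound and use Theorem 1(2) for the upper bound. ∎

#### 3) Proof of Theorem 3

Let $Y=X+V$ with $X$ and $V$ independent. The chain rule, and (3) with $f(y)=\ln\|y\|^2$, give

$$\bar R_0=\mathrm{MI}(V;Y)+\mathrm{KL}(Y\|X),\qquad\mathrm{KL}(Y\|X)\ge\max\{0,\ \mathbb E\ln\|Y\|^2\}.\tag{9}$$

*Part 1, $d\ge2$.* Write $V=u\theta$. For $c\ge0$, the function $\exp(c\langle y,\theta\rangle-\Lambda(c\|y\|))$ has mean 1 over $\theta$ for every $y$. Also, $\mathbb E\langle Y,\theta\rangle=u$ and $\mathbb E\|Y\|^2\le1+u^2$. By (3) and the concavity of $\Lambda(\sqrt{\cdot})$,

$$\mathrm{MI}(V;Y)\ge cu-\mathbb E\Lambda(c\|Y\|)\ge cu-\Lambda\big(c\sqrt{1+u^2}\big).$$

Put $\rho=u/\sqrt{1+u^2}$. The supremum over $c$ is $\int_0^\rho a^{-1}(r)\,dr$. By Lemma 2, this is at least

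$$\int_0^\rho Z_1(r)\,dr=\frac{d-2}2\ln(1+u^2)+\frac12\ln(1+2u^2).$$

Since $\ln\|\cdot\|$ is subharmonic for $d\ge2$, every $x$ satisfies

$$\mathbb E\ln\|x+u\theta\|=\mathbb E\ln\big\|\,u\mathbf e_1+\|x\|\theta\,\big\|\ge\ln u,$$

where $\mathbf e_1$ is a fixed unit vector. Now (9) gives $\bar R_0\ge K_d(u)$.

*Part 1, $d=1$.* This case is the known two-point bound (see [23]); we include a short proof. Let $P,Q$ be the densities of $X+u/2$ and $X-u/2$. Put $\eta=(P-Q)/(P+Q)$ and draw $y$ from $(P+Q)/2$. Then

$$\bar R_0=\mathbb E[2\eta\operatorname{artanh}\eta],\qquad\mathbb E[y\eta]=u/2,\qquad\mathbb Ey^2\le1+u^2/4.$$

By Cauchy–Schwarz, $\mathbb E\eta^2\ge u^2/(4+u^2)=\tanh^2(\operatorname{arsinh}(u/2))$. The function $2\eta\operatorname{artanh}\eta$ is increasing and convex in $\eta^2$, so $\bar R_0\ge K_1(u)$.

In every dimension, the bound for $\lambda>0$ now follows from Lemma 3, because $\ln f(L)=\int_0^\lambda L\tanh((s+\frac12)L)\,ds$.

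*Part 2.* The density of $Y$ is at most the reciprocal of the volume of the ball, and $Y$ has a finite second moment. Hence $H(Y)$ is finite and $H(Y)\ge H(V)$. Since $H(Y)-H(X)=\mathrm{MI}(V;Y)\le R_0<\infty$, the entropy $H(X)$ is finite too. The maximum entropy bound gives

$$N(V)/N(X)\ge\kappa_d^2u^2.\tag{10}$$

The density bound also gives $\Pr(\|Y\|\le r)\le\Pr(\|V\|\le r)$ for all $r$. Thus $\mathbb E\ln\|Y\|^2\ge\mathbb E\ln\|V\|^2=2\ln u-2/d$. By (9), (10) and (4),

$$\bar R_0\ge(d+2)\ln u-\tfrac12\ln(\pi d)-\tfrac{13}{6d}\ge(d+2)(\ln u-1).$$

Next, couple $X$ and $V$ as in Fact 1 and again put $Y=X+V$. By (10),

$$H(Y)-H(X)\ge\tfrac d2\ln(1+2tw+w^2).$$

For $t=0$ the coupling is independent, and (9) gives $\bar R_0\ge\frac d2\ln(1+w^2)$.

For general $t$, let $Z=\ln h(X)-\ln h(X+V)$. Under the coupling,

$$\mathbb EZ=H(Y)-H(X)+\mathrm{KL}(Y\|X)\ge H(Y)-H(X).$$

Under the product law, $\mathbb Ee^{\lambda Z}=e^{\lambda\bar R_\lambda}$. So (3) gives $\lambda\bar R_\lambda\ge\lambda(H(Y)-H(X))-\mathrm{MI}(X;V)$, which implies (5). ∎

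#### 4) Proof of Theorem 4

Fix $h\in\mathcal H$. In each case below, the law of $V$ depends only on $d$ and $u$. It is uniform on the sphere in Cases 1–3 and uniform on the ball in Case 4.

**Case 1: $u\ge e$.** It suffices to show $R_\infty(h_{p(u)},u)\le eK_d(u)$. For $d\ge2$ this follows from Theorem 1(2), because $K_d(u)\ge(d+1)\ln u\ge m_d\ln u$.

For $d=1$, put $y=\ln u\ge1$. Theorem 1(2) gives

$$R_\infty(h_{p(u)},u)/e\le2y\,e^{-1/(4y)}\le2y-\tfrac7{16}.$$

Let $L=2\operatorname{arsinh}(u/2)$, so that $L\ge\max\{2y,2.22\}$. The function $2L/(e^L+1)$ decreases for $L\ge2$ and is below $0.436<\frac7{16}$ at $L=2.22$. Hence $K_1(u)=L-2L/(e^L+1)\ge2y-\frac7{16}$.

In the remaining cases $u\le e$, so $p(u)=1$. With $b=b_1(u)$, we prove

$$U_\lambda(b)\le e\,\bar R_\lambda\qquad(0\le\lambda<\infty).\tag{11}$$

**Case 2: $d\ge2$ and $1.3\le u\le e$, or $d=1$ and $2\le u\le e$.** Since $U_\lambda(b)\le b$, it suffices to show $b\le eK_d(u)$.

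For $d\ge2$ we have $b\le(d-2)u+2.5u$. On $[1.3,e]$,

$$\tfrac e2\ln(1+u^2)\ge u,\qquad e\big[\tfrac12\ln(1+2u^2)+2\ln u\big]\ge2.5u.$$

Indeed, both left sides are concave there. At $u=1.3$ they exceed $1.34$ and $3.43$, and at $u=e$ they exceed $e$ and $3e$. Adding $d-2$ times the first inequality to the second gives the claim.

For $d=1$,

$$\frac{K_1(u)}u=\frac{2\operatorname{arsinh}(u/2)}{\sqrt{4+u^2}}\ge\frac{2\operatorname{arsinh}1}{\sqrt{4+e^2}}>0.522>\frac{\sqrt2}e.$$

**Case 3: $2\le d\le5$ and $u\le1.3$, or $d=1$ and $u\le2$.** Put $L=b/\sqrt{ed}$ for $d\le2$, and $L=b/e$ for $d\ge3$. For all $y\ge0$,

$$b\,B(yb/d)\le b\tanh(yb/d)\le eL\tanh(yL).$$

For $d\ge3$ the last step uses $b/d\le L$. For $d\le2$ it uses $\tanh(cx)\le c\tanh x$ with $c=\sqrt{e/d}\ge1$. By Theorem 3(1), inequality (11) follows once we show $g(L)\le K_d(u)$.

For $d=1$, concavity of $\operatorname{arsinh}$ gives $L=u\sqrt{2/e}\le u\operatorname{arsinh}1\le2\operatorname{arsinh}(u/2)$, as required.

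For $2\le d\le5$, put $s=u^2$ and write $L^2=\ell s$. Lemma 1 gives

$$g(L)\le G(s):=\frac{\ell s/2}{\sqrt{1+\ell s/6}},\qquad K_d(u)\ge k(s):=\frac{(d-2)s/2}{\sqrt{1+s+s^2/12}}+\frac s{\sqrt{1+2s+s^2/3}}.$$

The following values are rounded in the direction indicated.

| $d$ | $\ell$ | $G(1)\le$ | $k(1)\ge$ | $1.69\,G(1)\le$ | $K_d(1.3)\ge$ |
|---|---|---|---|---|---|
| 2 | $3/e$ | 0.508 | 0.547 | 0.859 | 1.263 |
| 3 | $12/e^2$ | 0.721 | 0.894 | 1.219 | 1.758 |
| 4 | $20/e^2$ | 1.124 | 1.240 | 1.900 | 2.252 |
| 5 | $30/e^2$ | 1.568 | 1.586 | 2.650 | 2.747 |

Since $\ell\le6$, each of the two terms of $k(s)/G(s)$ is nonincreasing in $s$. Thus $k(1)\ge G(1)$ settles the range $s\le1$.

For $1\le s\le1.69$, we have $G(s)\le sG(1)$, and $K_d(\sqrt s)$ is concave in $s$. The table gives $K_d(\sqrt s)\ge sG(1)$ at both endpoints, hence on the whole interval.

**Case 4: $d\ge6$ and $u\le1.3$.** Put $w=b/(\sqrt2\,d)$. Then $w^2=(1+1/d)u^2/2<1$. Also $w\le\kappa_du$, because (4) gives

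$$\ln\Big(1+\frac1d\Big)-2\ln\kappa_d\le\ln\frac76+\frac{\ln(6\pi)}6+\frac1{108}<0.66<\ln2.$$

For $t\in[0,1)$ define

$$m=2t+w,\qquad x=wm,\qquad\zeta=\frac{1-t^2}{1+2tw},\qquad\lambda=\frac{t(1+x)}{w(1-t^2)}.$$

The map $t\mapsto\lambda$ is an increasing bijection onto $[0,\infty)$. At this value of $t$, the $t$-derivative of the right side of (5) vanishes. Along the curve, that side is therefore a function $F(\lambda)$ with

$$F(0)=0,\qquad F'(\lambda)=\tfrac d2\ln(1+x).$$

Theorem 3(2) gives $\lambda\bar R_\lambda\ge F(\lambda)$ and $\bar R_0\ge F'(0)$. So it suffices to prove, for all $\lambda\ge0$,

$$b\,B\big((\lambda+\tfrac12)b/d\big)\le\tfrac{ed}2\ln(1+x).\tag{12}$$

We have

$$(2\lambda+1)w=\frac{2t(1+wm)}{1-t^2}+w\le\frac{m(1+2tw)}{1-t^2}=\frac m\zeta.$$

Hence the left side of (12) is at most $\sqrt2\,d\,x/\sqrt{2\zeta^2+m^2}$. By Lemma 1 and $e^2/8>0.92$, it is enough to show

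$$0.92\,(2\zeta^2+m^2)\ge1+x+x^2/12.$$

Since $m^2-x=4t^2+2tw$, this is equivalent to

$$1.84\,\zeta^2+2tw+4t^2-1\ge m^2\,(0.08+w^2/12).\tag{13}$$

Apply the arithmetic–geometric mean inequality to $1.84\,\zeta^2$ and two copies of $(1+2tw)/2$:

$$1.84\,\zeta^2+(1+2tw)\ge3\,(0.46)^{1/3}(1-t^2)^{2/3}\ge2.3\,(1-t^2).$$

So the left side of (13) is at least $0.3+1.7t^2$. Since $w<1$, the right side is at most $(2t+1)^2/6$. By Cauchy–Schwarz,

$$(2t+1)^2\le\Big(\frac4{1.7}+\frac1{0.3}\Big)(1.7t^2+0.3)\le6\,(1.7t^2+0.3).$$

This proves (13), and hence (11).

The four cases cover all $d$ and $u$. With Theorem 1(1), they give $R_\lambda(h_{p(u)},u)\le eR_\lambda(h,u)$ for finite $\lambda$. Taking the supremum over $\lambda$ gives the case $\lambda=\infty$. For $q=1$ we have $\varepsilon(h,u)=\inf_\lambda[TR_\lambda(h,u)+\ln(1/\delta)/\lambda]$, which yields the statement for MA. ∎

#### 5) Proof of Theorem 5

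Theorem 3(2) and Lemma 5 give, for $u\ge1$ and every $\lambda\in[0,\infty]$,

$$(d+2)\ln(u/e)\le R_\lambda^*(u)\le(d+2)\ln(8u).\tag{14}$$

The first limit follows from (14) and Theorem 2.

For the second, (14) and (2) give $\varepsilon^*(u)\sim T(d+2)\ln u$. Theorem 1(2) and (2) show that the limit superior of the ratio is at most $\gamma_d$.

For the limit inferior, fix an integer $\lambda_0$. Treating $\lambda\le\lambda_0$ and $\lambda>\lambda_0$ separately gives

$$\varepsilon(h_p,u)\ge\min\big\{\ln(1/\delta)/\lambda_0,\ TR_{\lambda_0}(h_p,u)\big\}.$$

The first entry grows faster than $\ln u$. By Theorem 2, the limit inferior is therefore at least $C_{d,\lambda_0}$, which tends to $\gamma_d$ as $\lambda_0\to\infty$. Finally, $\gamma_d\to e$ as $d\to\infty$. ∎

#### 6) Proof of Theorem 6

We first find a single random shift $V$, with $\|V\|\le u$, such that

$$R_\lambda(h_{p(u')},u')\le\frac1\lambda\ln\mathbb EM_\lambda(h,V)\qquad\text{for all }0<\lambda<\infty.\tag{15}$$

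Suppose $u'\le1$. Then $eu'\le\min\{u,e\}$, and we use the shift from (11) at radius $eu'$. This gives

$$R_\lambda(h_1,u')\le U_\lambda(b_1(u'))\le U_\lambda(b_1(eu'))/e\le\bar R_\lambda.$$

Suppose $u'>1$. Then $u=(eu')^{\gamma_d}$. With $V$ uniform on the ball of radius $u$, Theorem 3(2) gives

$$\bar R_\lambda\ge J(u'):=(d+2)(\gamma_d\ln u'+\gamma_d-1).$$

For $u'\ge e$, Theorem 1(2) yields (15). For $1\le u'\le e$, we have $b_1(u')\le(d+\frac12)u'\le J(u')$. By concavity of $J$, the last inequality needs checking only at $u'=1$ and $u'=e$. There it follows from $\gamma_1=\sqrt3$ and $\gamma_d\ge2$ for $d\ge2$. This proves (15).

Write $f=h_{p(u')}$. The coefficients in (1) are nonnegative, and (15) uses the same $V$ at every order. Hence, for $\|v\|\le u'$ and every integer $\lambda\ge1$,

$$I(f,f_{q,v})\le I(f_{q,v},f)\le\mathbb E\,I(h_{q,V},h)\le\sup_{\|v'\|\le u}I(h_{q,v'},h),$$

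where the first step is Lemma 4. Thus $\alpha(\lambda)$ for $(f,u')$ is at most $\alpha(\lambda)$ for $(h,u)$, and the theorem follows. The error form is obtained by substituting $A=u^{-2}$. ∎

#### 7) Proof of Theorem 7

Put $r=\ln\big(1+(e^{\varepsilon_0/T}-1)/q\big)=\ln(1/q)+O(1)$. By (2), any noise with $R_\infty\le r$ meets the target. For small $q$, Lemma 5 provides such a noise with $(d+2)\ln(8u)=r$. Theorem 1(2) provides such a pEM with $\gamma_d(d+2)\ln u=r$. Since $A=u^{-2}$, this proves both upper bounds.

Conversely, suppose $\varepsilon(h,u)\le\varepsilon_0$. Some integer $\lambda$ then satisfies $T\alpha(\lambda)+\ln(1/\delta)\le2\varepsilon_0\lambda$. Since $\alpha(\lambda)\ge0$,

$$\lambda\ge\lambda_0:=\frac{\ln(1/\delta)}{2\varepsilon_0},$$

and $\lambda_0\to\infty$. The last term of (1) gives $\alpha(\lambda)\ge(\lambda+1)\ln q+\lambda R_\lambda(h,u)$. Therefore

$$R_{\lambda_0}(h,u)\le R_\lambda(h,u)\le\Big(1+\frac1{\lambda_0}\Big)\ln\frac1q+\frac{2\varepsilon_0}T=(1+o(1))\ln\frac1q.$$

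For arbitrary $h$, (14) now gives $(d+2)\ln u\le(1+o(1))\ln(1/q)$. For $h=h_p$, Theorem 2 and $C_{d,\lambda_0}\to\gamma_d$ give $\gamma_d(d+2)\ln u\le(1+o(1))\ln(1/q)$, uniformly in $p$; this is trivial if $\tilde u\le1$. These are the two lower bounds on the error. ∎
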